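# A Short Proof of the Sample Complexity of D-IMPL, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional diffusion model can be trained, from function values alone, to solve a parameterized family of black-box optimization (BBO) problems. Hu and Li introduced the D-IMPL algorithm for this task. Their main theorem states that $O(\log(1/\delta))$ iterations, with $\widetilde O(\log(1/\delta_{\rm tr})/\varepsilon_h^2)$ samples in iteration $h$, yield a policy that is near-optimal with probability $1-\delta$ on every instance. We show that the theorem is false as printed, because it omits hypotheses on which its proof relies. With those hypotheses made explicit, we give a short proof of the same conclusion with the same rates. The main step is an induction on two numbers, which handles error propagation and early stopping together. It also permits larger learning errors and removes a restriction on $\delta$.

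## I. Introduction

Diffusion models can represent distributions with many modes, which makes them natural samplers for the near-minimizers of a non-convex function. Diffusion-based Iterative Minimization Policy Learning (D-IMPL), due to Hu and Li [1], builds such a sampler in rounds. Each round draws points from the current policy, weights them by $e^{-\lambda f}$, and fits a denoising diffusion probabilistic model (DDPM) [2] to the weighted sample.

The main theorem of [1], "Sample Complexity of D-IMPL", has a proof in two parts. The first analyzes an exact Gibbs measure, introduces a chain of auxiliary measures, compares consecutive ones, and separately bounds the mass of a level set. The second combines a normalization of the loss, Rademacher bounds, and an imported theorem [3] on sampling and early stopping.

The printed statement cannot be proved. For example, it allows a class of constant score functions, for which the conclusion fails. **Our result is therefore a corrected theorem.** It keeps the conclusion and the rates, and Table I lists the changes to the hypotheses. The proof has three components.

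- **One induction replaces the first part.** Jensen's inequality keeps an exponential moment of the policy bounded below. No auxiliary measures are needed.
- **A moving threshold absorbs early stopping.** We never compare a distribution with its smoothed version in total variation, so no regularity of densities is needed.
- **Two direct calculations replace the second part.** One bounds a Kullback–Leibler divergence, and the other is a union bound over a net.

Beyond elementary probability, we use only the inequalities of Pinsker and Hoeffding and the I-MMSE identity. No lemma of [1] and no convergence theorem for diffusion models is assumed.

Section II fixes the setting and Section III describes the algorithm. Section IV states the main theorem, and Section V gives counterexamples to the printed version. The proofs of the two theorems are in the Appendix.

### A. Related Work

The closest work is [1], which contains the only earlier argument for this theorem that we know. Weighting the $h$-th policy by $e^{-\lambda(H-h)f}$ appears there, and is standard in the study of annealed Feynman–Kac models [4]. Convergence of exact reward reweighting is proved in [5]. Our additions to this line are the Jensen step and the moving threshold.

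Our two supporting lemmas adapt known arguments. Lemma 1 follows Reeves and Pfister [6], rewritten in DDPM coordinates; see Wainwright [7] for sharper bounds on geometric grids. Lemma 2 is a finite-sample version of the classical rate argument for M-estimators [8, Thm. 5.52]; see [9], [10] for general results. The sample complexity of training a single diffusion model is studied in [3], [11].

## II. Settings

For each parameter $\xi\in\Xi$, the task is to minimize $f(\cdot;\xi)$ over $\mathcal X(\xi)\subset\mathbb R^d$. Fix an accuracy $\alpha>0$ and a step size $\lambda>0$. All maps and selections are taken to be measurable.

**Assumption 1 (Compact Constraint Set).** Every $\mathcal X(\xi)$ is a compact subset of $\mathbb B(0,C_x)$ with positive volume.

**Assumption 2 (Lipschitz Objective).** Every $f(\cdot;\xi)$ is $K_f$-Lipschitz.

### A. Minimization Policies

Let $f^\star(\xi)$ be the minimum value, and put
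$$L_a(\xi)=\{x\in\mathcal X(\xi): f(x;\xi)\le f^\star(\xi)+a\}.$$
A policy assigns to each $\xi$ a distribution $\pi(\cdot|\xi)$ on $\mathcal X(\xi)$. The goal is to have $\pi(L_\alpha(\xi)|\xi)>1-\delta$ for all $\xi$. The uniform policy is denoted by $\pi_0$.

**Assumption 3 (Volume near a Minimizer).** There is $C_0>0$ such that each instance has a minimizer $x^\star$ with
$$\pi_0\big(\mathbb B(x^\star,a/K_f)\,\big|\,\xi\big)\ge C_0a^d\qquad(0<a\le\alpha).$$

In particular, $C_0\alpha^d\le1$. The proof in [1] treats $\mathbb B(x^\star,\alpha/K_f)$ as feasible. In that case Assumption 3 holds with their constant,
$$C_0=\inf_\xi\frac{\mathrm{Vol}(\mathbb B(0,1))}{K_f^d\,\mathrm{Vol}(\mathcal X(\xi))}.$$
Boundary minimizers are also allowed. For convex $\mathcal X(\xi)$, shrinking the set towards $x^\star$ gives $C_0=\max\{2C_xK_f,\alpha\}^{-d}$.

### B. Denoising Diffusion Probabilistic Models

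Let $0<\varepsilon\le1/e$, and set
$$T=\log(1/\varepsilon),\qquad K=\lceil\varepsilon^{-2}\rceil,\qquad \gamma_k=\varepsilon^{3k/K-1},\qquad t_k=\tfrac12\log(1+1/\gamma_k) \tag{1}$$
for $0\le k\le K$. Then $K=O(\varepsilon^{-2})$, $t_0=O(\varepsilon)$ and $t_K=O(\log(1/\varepsilon))$, as prescribed in [1]. Write $\bar\alpha_k=e^{-2t_k}$ and $\sigma_k^2=1-\bar\alpha_k$, so that $\gamma_k=\bar\alpha_k/\sigma_k^2$. For $k\ge1$, put $\beta_k=1-\bar\alpha_k/\bar\alpha_{k-1}$.

Given $x\sim\nu$, the forward chain starts at $z_0\sim\mathcal N(\sqrt{\bar\alpha_0}\,x,\sigma_0^2I)$ and has transitions $z_k\sim\mathcal N(\sqrt{1-\beta_k}\,z_{k-1},\beta_kI)$. Hence $z_k=\sqrt{\bar\alpha_k}\,x+\sigma_k\omega_k$, where $\omega_k$ is standard Gaussian and independent of $x$.

Given scores $s_1,\dots,s_K$, the sampler draws $\hat z_K\sim\mathcal N(0,I)$ and then
$$\hat z_{k-1}\sim\mathcal N\!\left(\frac{\hat z_k+\beta_ks_k(\hat z_k)}{\sqrt{1-\beta_k}},\ \frac{\beta_k\sigma_{k-1}^2}{\sigma_k^2}I\right). \tag{2}$$
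The grid and the reverse variance are unspecified in [1]. We have chosen a geometric grid and the posterior variance of [2].

We measure the error of a score by
$$E_k(s;\nu)=\mathbb E\,\big\|\sigma_ks(z_k)+\mathbb E[\omega_k|z_k]\big\|^2 .$$
This is $\sigma_k^2$ times the mean square distance from $s$ to the true score of $z_k$.

## III. The Algorithm

### A. Iterative Minimization Policy Learning (IMPL)

In iteration $h\in[H]$, IMPL learns a policy $\pi_h$ that approximates
$$\nu_h(dx|\xi)=\frac{e^{-\lambda f(x;\xi)}\,\pi_{h-1}(dx|\xi)}{Z_h(\xi)},$$
where $Z_h(\xi)$ is the normalizing constant. It turns out to be enough that a sample of $\pi_h$ is rarely much worse than a sample of $\nu_h$.

**Theorem 1 (Concentration of IMPL).** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and suppose that*
$$H>\frac{2}{\lambda\alpha}\left(d\log\frac2\alpha+\log\frac{2}{C_0\delta}\right), \tag{3}$$
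$$0<\varepsilon_h\le\frac{\delta}{8H}\,e^{-\lambda\alpha(H-h)}\qquad(h\in[H]). \tag{4}$$
*Put $\tau=1/(4\lambda H^2)$ and fix $\xi$. Suppose that for each $h$ there is a coupling of $x\sim\nu_h(\cdot|\xi)$ and $y\sim\pi_h(\cdot|\xi)$ with*
$$\mathbb P\big(f(y;\xi)>f(x;\xi)+\tau\big)\le\varepsilon_h. \tag{5}$$
*Then $\pi_H(L_\alpha(\xi)|\xi)>1-\delta$.*

*Proof.* See Appendix A. ∎

Condition (5) is weaker than the condition $d_{\rm TV}(\pi_h,\nu_h)<\varepsilon_h$ of [1]. The bound (3) is theirs. Their thresholds are those in (4) multiplied by $C_0\alpha^d\le1$, so they satisfy (4). Their restriction $\delta<4H(1-e^{-\lambda\alpha})$ is not needed.

### B. D-IMPL

Let $\mathscr F=\{s^\theta:\theta\in\Theta\}$ be a class of conditional scores, with $\Theta\subset\mathbb R^p$ closed. Iteration $h$ draws $N_h$ fresh independent triples $(\xi,x,\omega)$. Here $\xi\sim\rho$, $x\sim\pi_{h-1}(\cdot|\xi)$, and $\omega$ is an independent standard Gaussian. At noise level $k$, the loss of a triple is
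$$\ell_k(\theta)=e^{-\lambda f(x;\xi)}\,\big\|s^\theta(\sqrt{\bar\alpha_k}\,x+\sigma_k\omega;\xi)+\omega/\sigma_k\big\|^2 .$$
As usual for DDPM, the score is evaluated at the noised point.

Let $\widehat{\mathcal L}_{h,k}$ be the sample mean of this loss, and let $\mathcal L_{h,k}$ be its expectation given the earlier iterations. Denote their minimizers by $\hat\theta_{h,k}$ and $\tilde\theta_{h,k}$, and the corresponding scores by $\hat s_{h,k}$ and $\tilde s_{h,k}$. By a change of measure and orthogonality,
$$\sigma_k^2\mathcal L_{h,k}(\theta)=\mathbb E_{\xi\sim\rho}\Big[Z_h(\xi)\,E_k\big(s^\theta(\cdot;\xi);\nu_h(\cdot|\xi)\big)\Big]+\text{const}. \tag{6}$$

The policy $\pi_h(\cdot|\xi)$ runs (2) with the scores $\hat s_{h,k}(\cdot;\xi)$ and returns a point of $\mathcal X(\xi)$ nearest to $\hat z_0$. This projection is our convention. In [1], policies are supported on $\mathcal X(\xi)$, but no rule is given for making the output of (2) feasible.

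## IV. Theoretical Analysis

The following assumptions are imposed almost surely, for all $h\in[H]$ and $k\in[K]$.

**Assumption 4 (Hypothesis Class and Weights).** For all $\xi$, $z$, $\theta$ and $\theta'$:

1. Approximation: $E_k\big(\tilde s_{h,k}(\cdot;\xi);\nu_h(\cdot|\xi)\big)\le\varepsilon_{\mathscr F}$.
2. Boundedness: $\|s^\theta(z;\xi)\|\le C_{\mathscr F}$.
3. Lipschitz dependence: $\|s^\theta(z;\xi)-s^{\theta'}(z;\xi)\|\le K_\Theta\|\theta-\theta'\|$.
4. Bounded weights: $e^{-\lambda f^\star(\xi)}\le W$.

**Assumption 5 (Quadratic Growth).** There is $\mu>0$ such that
$$\mathcal L_{h,k}(\theta)-\mathcal L_{h,k}(\tilde\theta_{h,k})\ge\tfrac\mu2\|\theta-\tilde\theta_{h,k}\|^2\qquad(\theta\in\Theta).$$

Write $D=C_x^2+d$ and $\kappa=WK_\Theta^2/\mu$.

**Theorem 2 (Sample Complexity of D-IMPL).** *There is an absolute constant $c$ with the following property. Let Assumptions 1–5 hold, let $\delta,\delta_{\rm tr}\in(0,1)$, and let $H$ and $\varepsilon_h$ satisfy (3) and (4). Suppose that, for every $h\in[H]$,*
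$$\varepsilon\le\frac{\varepsilon_h}{cD\,(T+\lambda^2K_f^2H^4)},\qquad \varepsilon_{\mathscr F}\le\frac{\varepsilon_h^2}{cT}, \tag{7}$$
$$N_h\ge c\,\kappa^2(C_{\mathscr F}^2+d)\,T\;\frac{p\log(3N_h)+\log(4HK/\delta_{\rm tr})}{\varepsilon_h^2}. \tag{8}$$
*Then, with probability at least $1-\delta_{\rm tr}$, D-IMPL with the schedule (1) satisfies*
$$\pi_H\big(L_\alpha(\xi)\,\big|\,\xi\big)>1-\delta\qquad\text{for all }\xi\in\Xi .$$

*Proof.* See Appendix B. ∎

By (4), we have $H\le1+\log(1/\varepsilon_1)/(\lambda\alpha)$. The parameter $\varepsilon$, which [1] leaves unspecified, can therefore equal $\min_h\varepsilon_h$ up to constants and logarithmic factors. Condition (8) is then met by
$$N_h=\widetilde O\big(\log(1/\delta_{\rm tr})/\varepsilon_h^2\big),$$
which is the rate claimed in [1].

**Table I. Changes to the hypotheses of [1].**

| Hypothesis here | Printed in [1] | Where the proof in [1] uses it |
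|---|---|---|
| Assumption 3 | Absent | The level-set lemma counts a whole ball as feasible. |
| Assumption 4(1) | A bound averaged over $\xi$ | The error decomposition applies the bound at each fixed $\xi$. |
| Assumption 4(4) | Absent | The reweighting lemma treats $e^{-\lambda f^\star(\xi)}$ as a constant. |
| Assumption 5 | Polyak–Łojasiewicz (PL) inequality | PL is used only to assert quadratic growth. |
| Small $\varepsilon_{\mathscr F}$ | Any $\varepsilon_{\mathscr F}>0$ | The final error bound contains $\varepsilon_{\mathscr F}$ and must be below $\varepsilon_h$. |

The square in (7) appears because $\varepsilon_{\mathscr F}$ bounds a squared error. The corresponding square root is present in the sampling lemma of [1] but is dropped in their last step.

**Remark 1 (PL and Quadratic Growth).** Suppose that a $C^1$ loss has a unique minimizer, as the notation of [1] presumes, and that its gradient flow stays in $\Theta$. Then PL implies Assumption 5 by a standard argument [12]. Along the flow, PL gives
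$$-\frac{d}{dt}\sqrt{\mathcal L(\theta_t)-\min\mathcal L}\ \ge\ \sqrt{\mu/2}\,\|\dot\theta_t\|.$$
The path thus has finite length and converges to the minimizer, and integration gives the claim. Some condition on $\Theta$ is needed: $\theta_1+\theta_2^4$ satisfies PL on $[0,1]^2$ but does not grow quadratically.

**Remark 2 (Averaged Approximation).** Suppose that, instead of Assumption 4(1), we know only that the expectation in (6) is at most $\varepsilon_{\mathscr F}$ at $\tilde\theta_{h,k}$, and that $Z_h\ge Z_{\min}>0$. At a given $\xi$, the proof needs only that the approximation error, averaged over $k$, is at most $\varepsilon_h^2/(cT)$ for each $h$. By Markov's inequality, the conclusion then holds outside a set of $\rho$-measure at most $cT\varepsilon_{\mathscr F}Z_{\min}^{-1}\sum_h\varepsilon_h^{-2}$.

**Remark 3 (Constants).** As in [1], the notation $\widetilde O$ treats the parameters of the class as constants. A class accurate enough for (7) may need large $p$, $C_{\mathscr F}$ or $\kappa$. The bound (8) displays this dependence.

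## V. Counterexamples

**Proposition 1 (Failure of the Printed Statement).** *There are a problem and a class satisfying all four assumptions of [1] for which $\pi_H(L_\alpha)<1/5$, for every $H\ge1$, every schedule, and all sample sizes.*

*Proof.* Take a single instance with $\mathcal X=[-1,1]$, $f(x)=\min\{|x|,1\}$ and $\alpha=1/4$. Let $s^\theta\equiv\theta$ for $\theta\in[-1,1]$. This class is bounded and Lipschitz in $\theta$. Since $\omega$ is independent of $x$,
$$\mathcal L_{h,k}(\theta)=Z_h\,(\theta^2+\sigma_k^{-2}),\qquad e^{-\lambda}\le Z_h\le1 .$$
Hence PL holds with $\mu=2e^{-\lambda}$, and the approximation assumption of [1] holds with $\varepsilon_{\mathscr F}=2\sigma_0^{-2}$.

Each reverse step shifts its input, multiplies it by a factor of at least one, and adds independent Gaussian noise. Given the training data, $\hat z_0$ is therefore Gaussian with variance at least one, whatever reverse variances are used. It lies in $L_\alpha=[-1/4,1/4]$ with probability at most $1/(2\sqrt{2\pi})<1/5$. Projection onto $\mathcal X$ does not change this probability. ∎

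Two further obstructions remain when $\varepsilon_{\mathscr F}$ is small.

**Thin constraint sets.** Take $\mathcal X=[0,1]\cup\{2\}$, $f(x)=-x$ and $\alpha=1/2$. The set $L_\alpha=\{2\}$ has mass zero under $\pi_0$ and after every exact update. Thus Theorem 1, and its counterpart in [1], fail without a volume hypothesis.

**Unseen parameters.** Take $\Xi=\{-\tfrac12,\tfrac12\}$, $\mathcal X=[-1,1]$, $f(x;\xi)=|x-\xi|$ and $\alpha=1/4$. Let $\rho$ be concentrated at $\tfrac12$, and let the scores ignore $\xi$. However accurate the class is on average, both instances receive the same policy. Their level sets are disjoint, so the conclusion fails for $\delta\le1/2$.

## VI. Conclusion

The D-IMPL guarantee is false as printed, but it holds with the claimed rates under the hypotheses of Table I. Its optimization part is an induction on an exponential moment and a tail probability. That induction uses only the coupling (5), so it applies to any generative model that provides one.

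## Appendix

### A. Proof of Theorem 1: Concentration of IMPL

Suppress $\xi$, and put $g=f-f^\star$, which is nonnegative on $\mathcal X$. Let $\zeta=\delta/(8H)$. For $0\le h\le H$, define
$$u_h=e^{\lambda(\alpha-(H-h)\tau-g)},\qquad A_h=\mathbb E_{\pi_h}\big[u_h^{H-h}\big],\qquad B_h=\pi_h(u_h<1).$$
Since $A_H=1$ and $B_H=1-\pi_H(L_\alpha)$, it suffices to show that the ratio $r_h=B_h/A_h$ satisfies $r_H<\delta$.

**Step 1: Initial values.** Assumptions 2 and 3 give $\pi_0(L_{\alpha/2})\ge C_0(\alpha/2)^d$. Using $\lambda H^2\tau=1/4$ and (3), we obtain
$$A_0\ge e^{-1/4}\,C_0(\alpha/2)^d\,e^{\lambda\alpha H/2}>\frac{2e^{-1/4}}{\delta}>\frac{3}{2\delta}.$$
Hence $A_0>1$ and $r_0<2\delta/3$.

**Step 2: One update.** We have $\nu_h=u_{h-1}\pi_{h-1}/S$, where $S=\mathbb E_{\pi_{h-1}}[u_{h-1}]$. Therefore
$$\mathbb E_{\nu_h}\big[u_{h-1}^{H-h}\big]=A_{h-1}/S,\qquad \nu_h(u_{h-1}<1)\le B_{h-1}/S.$$
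Under the coupling (5), $u_h(y)\ge u_{h-1}(x)$ except with probability $\varepsilon_h$. Moreover, $u_{h-1}\le e^{\lambda\alpha}$, and $\varepsilon_he^{\lambda\alpha(H-h)}\le\zeta$ by (4). It follows that
$$A_h\ge A_{h-1}/S-\zeta,\qquad B_h\le B_{h-1}/S+\zeta. \tag{9}$$

**Step 3: Induction.** Jensen's inequality gives $S^{H-h+1}\le A_{h-1}$, so $S\le\max\{1,A_{h-1}\}$. By (9), $A_h\ge\min\{1,A_{h-1}\}-\zeta$. Hence $A_h\ge1-h\zeta\ge7/8$ for every $h$.

The two inequalities in (9) also give $B_h\le r_{h-1}(A_h+\zeta)+\zeta$. As long as $r_{h-1}\le1$, this yields
$$r_h\le r_{h-1}+\frac{2\zeta}{A_h}\le r_{h-1}+\frac{2\delta}{7H}.$$
By induction, $r_h<\big(\tfrac23+\tfrac{2h}{7H}\big)\delta<\delta<1$ for all $h\le H$. ∎

### B. Proof of Theorem 2: Sample Complexity of D-IMPL

We bound the sampling error by the score error, bound the score error by the sample size, and then construct the coupling (5).

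#### 1) From Score Error to Sampling Error

We use the I-MMSE identity [13, Thm. 2]. Let $x$ have a finite second moment, let $\omega$ be an independent standard Gaussian vector, and put $M(\gamma)=\mathbb E\|x-\mathbb E[x\,|\,\sqrt\gamma x+\omega]\|^2$. Then the mutual information satisfies
$$I(x;\sqrt\gamma x+\omega)=\frac12\int_0^\gamma M(s)\,ds.$$
The function $M$ is non-increasing, because a noisier observation can be simulated from a cleaner one.

**Lemma 1 (Sampling Error).** *For any distribution $\nu$ on $\mathbb B(0,C_x)$ and any bounded scores $s_1,\dots,s_K$,*
$$d_{\rm TV}\big(\mathrm{Law}(z_0),\mathrm{Law}(\hat z_0)\big)^2\le6DT^2\varepsilon^2+\frac TK\sum_{k=1}^KE_k(s_k;\nu).$$

*Proof.* By (1) and the relation $\sigma_k^2=(1-\beta_k)\sigma_{k-1}^2+\beta_k$,
$$\frac{\beta_k}{(1-\beta_k)\sigma_{k-1}^2}=\frac{\gamma_{k-1}}{\gamma_k}-1=e^{3T/K}-1=:\eta .$$
Since $T\ge1$, we have $3T/K\le3Te^{-2T}<1/2$. Thus $\eta\le4T/K\le4T\varepsilon^2$.

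Let $Q$ be the law of $z_{0:K}$, let $Q_x$ be its law given $x$, and let $P$ be the law of $\hat z_{0:K}$. The forward chain depends on $x$ only through $z_0$, so
$$d_{\rm KL}(Q\|P)=\mathbb E\,d_{\rm KL}(Q_x\|P)-I(x;z_0). \tag{10}$$

By Gaussian conditioning, the backward transitions of $Q_x$ are those of (2) with $-\omega_k/\sigma_k$ in place of the score. The chain rule therefore gives
$$2\,\mathbb E\,d_{\rm KL}(Q_x\|P)=\bar\alpha_K\mathbb E\|x\|^2+d\big(\log(1+\gamma_K)-\bar\alpha_K\big)+\eta\sum_{k=1}^K\mathbb E\|\sigma_ks_k(z_k)+\omega_k\|^2 .$$
The first two terms come from level $K$ and sum to at most $D\gamma_K=D\varepsilon^2$. By orthogonality, the $k$-th expectation in the sum equals $E_k(s_k;\nu)+m_k$, where
$$m_k=\mathbb E\|\omega_k-\mathbb E[\omega_k|z_k]\|^2=\gamma_kM(\gamma_k)\le d.$$

The I-MMSE identity and the monotonicity of $M$ give
$$2I(x;z_0)\ge\sum_{k=1}^{K-1}(\gamma_k-\gamma_{k+1})M(\gamma_k)=\frac{\eta}{1+\eta}\sum_{k=1}^{K-1}m_k\ge(\eta-\eta^2)\sum_{k=1}^{K-1}m_k .$$
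Substituting into (10), we find
$$2d_{\rm KL}(Q\|P)\le D\varepsilon^2+\eta d(1+K\eta)+\eta\sum_{k=1}^KE_k(s_k;\nu)\le21DT^2\varepsilon^2+\frac{4T}K\sum_{k=1}^KE_k(s_k;\nu).$$
Apply Pinsker's inequality $d_{\rm TV}^2\le d_{\rm KL}/2$ and pass to the marginals at level $0$. ∎

#### 2) From Sample Size to Score Error

We use Hoeffding's inequality in the following form [14, Thm. 2.6.2 and Lemma 2.6.8]. There is an absolute constant $c_1$ such that, if $\mathbb E\,e^{Y^2/(4b^2)}\le2$, the mean $\bar Y$ of $N$ independent copies of $Y$ satisfies
$$\mathbb P\big(|\bar Y-\mathbb EY|>c_1bv\big)\le2e^{-Nv^2}\qquad(v>0). \tag{11}$$

**Lemma 2 (Estimation Error).** *Let Assumptions 4(2)–(4) and 5 hold. Fix $h$, $k$ and $\delta'\in(0,1)$, and condition on the earlier iterations. With probability at least $1-\delta'$,*
$$\sup_{z,\xi}\ \sigma_k^2\|\hat s_{h,k}(z;\xi)-\tilde s_{h,k}(z;\xi)\|^2\le c_2\,\kappa^2(C_{\mathscr F}^2+d)\,\frac{p\log(3N_h)+\log(4/\delta')}{N_h},$$
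*where $c_2=32(2+c_1)^2$.*

*Proof.* Drop the indices $h$ and $k$. Factoring a difference of squares gives $|\ell(\theta)-\ell(\theta')|\le G\|\theta-\theta'\|$, where
$$G=\frac{2WK_\Theta(C_{\mathscr F}+\|\omega\|)}{\sigma},\qquad \mathbb EG\le b:=\frac{2WK_\Theta(C_{\mathscr F}+\sqrt d)}{\sigma}.$$
We have $(G/b)^2\le1+\|\omega\|^2/d$, and $\mathbb E\,e^{\|\omega\|^2/(4d)}\le\sqrt2$ by convexity. Hence $\mathbb E\,e^{G^2/(4b^2)}\le e^{1/4}\sqrt2<2$.

Since $\mathcal L$ is $b$-Lipschitz, Assumption 5 confines $\Theta$ to the ball of radius $R=2b/\mu$ about $\tilde\theta$. By comparing volumes, $\Theta$ contains an $(R/N)$-net with at most $(3N)^p$ points.

Define $v>0$ by $Nv^2=p\log(3N)+\log(4/\delta')$, so that $1/N\le v^2$. Apply (11) to $G$, and to $(\ell(\theta)-\ell(\tilde\theta))/\|\theta-\tilde\theta\|$ for each net point $\theta\ne\tilde\theta$. With probability at least $1-\delta'$, all these sample means lie within $c_1bv$ of their expectations. We claim that on this event
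$$\|\hat\theta-\tilde\theta\|\le(2+c_1)Rv. \tag{12}$$

This is immediate if $v\ge1$. Otherwise, choose a net point $\theta$ within $R/N$ of $\hat\theta$, and write $\|\theta-\tilde\theta\|=Rr$. Then
$$\begin{aligned}
bRr^2&\le\mathcal L(\theta)-\mathcal L(\tilde\theta)\\
&\le\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\hat\theta)+c_1bvRr\\
&\le(1+c_1)bR/N+c_1bvRr .
\end{aligned}$$
The first line is Assumption 5. The second uses the deviation bound at $\theta$ and $\widehat{\mathcal L}(\hat\theta)\le\widehat{\mathcal L}(\tilde\theta)$. The third uses $\bar G\le(1+c_1)b$.

Thus $r^2\le(1+c_1)v^2+c_1vr$, which forces $r\le(1+c_1)v$. Adding $R/N\le Rv$ proves (12). Finally, Assumption 4(3) turns (12) into
$$\sigma\|\hat s(z;\xi)-\tilde s(z;\xi)\|\le4(2+c_1)\,\kappa\,(C_{\mathscr F}+\sqrt d)\,v$$
for all $z$ and $\xi$. Squaring gives the lemma. ∎

#### 3) The Main Theorem

*Proof of Theorem 2.* Take $c=16(1+c_2)$, which exceeds $128$. Apply Lemma 2 with $\delta'=\delta_{\rm tr}/(HK)$ to every pair $(h,k)$. All these bounds hold together with probability at least $1-\delta_{\rm tr}$. This event does not depend on $\xi$, and we work on it from now on.

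Fix $h$ and $\xi$, and suppress $\xi$. By Assumption 4(1), (7) and (8),
$$E_k(\hat s_{h,k};\nu_h)\le2\varepsilon_{\mathscr F}+\frac{2c_2\varepsilon_h^2}{cT}\le\frac{\varepsilon_h^2}{8T}.$$
Also $6DT^2\varepsilon^2\le\varepsilon_h^2/8$, by (7) and $D\ge1$. Start the forward chain from $x\sim\nu_h$. By Lemma 1, the sampler output $\hat z_0$ can be coupled with $(x,z_0)$ so that $\mathbb P(\hat z_0\ne z_0)\le\varepsilon_h/2$.

Let $y\sim\pi_h$ be the projection of $\hat z_0$ onto $\mathcal X$. Since $x$ is feasible, $\|y-\hat z_0\|\le\|x-\hat z_0\|$, and so $\|y-x\|\le2\|\hat z_0-x\|$. Furthermore,
$$\mathbb E\|z_0-x\|^2\le(1-\sqrt{\bar\alpha_0})^2C_x^2+\sigma_0^2d\le D\sigma_0^2\le D\varepsilon .$$
Assumption 2, Markov's inequality and (7) now give
$$\mathbb P\big(f(y)>f(x)+\tau\big)\le\frac{\varepsilon_h}2+\frac{4K_f^2D\varepsilon}{\tau^2}=\frac{\varepsilon_h}2+64\lambda^2K_f^2H^4D\varepsilon\le\varepsilon_h .$$
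This is (5), for every $h$ and every $\xi$. Theorem 1 completes the proof. ∎
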